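# The Worst-Case and the Limiting Integrality Gap for the Maximum Spectral Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spectral subgraph problem asks for a subgraph with as many edges as possible and spectral radius at most $\lambda$. Bazgan, Beaujean and Gourdin introduced a semidefinite relaxation with degree constraints and used it in an $O(\log^2 n)$-approximation algorithm.

In this paper, we determine how much this relaxation can give. Over all graphs and all $\lambda\ge\sqrt2$ (smaller values give the matching problem), the supremum of its integrality gap is exactly the golden ratio $\varphi=1.618\ldots$ The upper bound comes from a deterministic polynomial time $\varphi$-approximation algorithm. We also show that the relaxation does not become exact for large $\lambda$. As $\lambda\to\infty$, its worst-case gap converges to an explicit constant $1.0983\ldots$, and subdivided complete bipartite graphs are asymptotically extremal.

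**Keywords:** Integrality gap · Approximation algorithm · Semidefinite programming · Spectral graph theory · Graph factors

## 1 Introduction

In many epidemic models, an infection dies out quickly when the spectral radius of the network is below a threshold that depends on the disease [13]. An operator who can disable links therefore wants to reach this threshold while keeping as many links as possible. Bazgan, Beaujean and Gourdin [3] formalized this task as follows, where $\lambda_1$ denotes the largest adjacency eigenvalue.

**Definition 1.** Maximum spectral subgraph problem (MSSP)

*Input:* an undirected graph $G=(V,E)$ on $n$ nodes and a number $\lambda\ge1$.

*Output:* a subgraph $H$ with $\lambda_1(H)\le\lambda$ and the maximum number of edges.

For $\lambda<\sqrt2$ the feasible subgraphs are the matchings, so the range of interest is $\lambda\ge\sqrt2$.

### 1.1 Related Work

MSSP is NP-hard by a result of Van Mieghem et al. [16]. Saha et al. [14] gave bicriteria algorithms for minimizing the number of deleted edges. Zhang et al. [17] rounded a semidefinite program for the version with a deletion budget. General spectral rounding methods, such as those of Lau and Zhou [10], preserve a matrix from both sides only up to an error, while MSSP allows no violation of the bound $\lambda$.

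The closest work is [3], with its journal version [4]. Its authors add degree constraints to the natural semidefinite relaxation and round the edges independently. They obtain a ratio $O(\log n)$ for $\lambda\ge\log n$ and, with the help of a maximum matching, a ratio $O(\log^2n)$ for all $\lambda$. We know of no better published ratio. They also compute the gap of their relaxation on large stars, which is $\lambda^2/\lfloor\lambda^2\rfloor$. This quantity has supremum $3/2$ on $\lambda\ge\sqrt2$ (the value $4/3$ is stated in [3]) and tends to $1$ as $\lambda$ grows. Their results leave open whether the gap is bounded, and whether the relaxation is asymptotically exact.

We answer both questions with sharp constants, in the spirit of what Feige and Schechtman [6] did for maximum cut. The supremum of the gap over $\lambda\ge\sqrt2$ is $\varphi=(1+\sqrt5)/2$, and a deterministic algorithm achieves this ratio. The limit of the gap as $\lambda\to\infty$ is $1.0983\ldots$

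Our proofs use several known ideas. We certify spectral radii by the weighted incidence matrices of Lu and Man [12]. We use the logarithmic barrier [7], the half-integrality of fractional matchings [2], and the counting of fractional variables at a vertex of a polytope, as in [11]. Lemma 2 adapts the alternating path argument behind the star factor theorem of Las Vergnas [9] and of Amahashi and Kano [1].

Section 2 recalls the relaxation and some spectral facts. Section 3 states the two main theorems and gives the extremal examples. Section 4 shows how to round with an additive loss. Sections 5 and 6 prove the two upper bounds, and Sect. 7 concludes.

## 2 Preliminaries

We write $\Lambda=\lambda^2$, $t_+=\max(t,0)$ and $x(S)=\sum_{i\in S}x_i$. The number of edges of $H$ is $e(H)$, and $H$ is *feasible* if $\lambda_1(H)\le\lambda$. For edge weights $y$, we denote the total weight by $|y|$, the weighted degree of $v$ by $d_y(v)$, and the weighted adjacency matrix by $A(y)$.

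*Property 1.* [12] (Loads) Let $w\in\mathbb R_{>0}^V$. Suppose that each edge $uv$ of $H$ puts nonnegative loads on $u$ and $v$ whose product is at least $(w_uw_v)^2$. If the total load of each node $v$ is at most $\lambda w_v^2$, then $H$ is feasible.

Indeed, loads $\ell,\ell'$ give $2x_ux_v\le\ell x_u^2/w_u^2+\ell'x_v^2/w_v^2$ for every real vector $x$, and we sum over the edges.

*Property 2.* [8] (Hong's bound) A connected graph with $N$ nodes and $m$ edges has $\lambda_1^2\le2m-N+1$. Thus $\lambda_1^2\le m$ for a tree, and $\lambda_1^2\le N+1$ for a unicyclic graph.

*Property 3.* (Slack of a tree) Let $A$ be the adjacency matrix of a tree with $m<\Lambda$ edges. For every node $v$ and every real vector $x$,
$$x^T(\lambda I-A)x\ge\frac{\Lambda-m}{\lambda}\,x_v^2 .$$

Indeed, a tree has no closed walk of odd length, so Property 2 gives $((\lambda I-A)^{-1})_{vv}\le\sum_{j\ge0}m^j/\lambda^{2j+1}=\lambda/(\Lambda-m)$. The claim follows by the Cauchy–Schwarz inequality.

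### 2.1 The Relaxation

The relaxation of [3] is
$$\max\big\{\,|y| \;:\; A(y)\preceq\lambda I,\ \ d_y(v)\le\Lambda\ \ \forall v\in V,\ \ y\in[0,1]^E\,\big\}.\tag{SDP}$$
We denote its value by $\mathrm{sdp}(G)$ and the optimum of MSSP by $\mathrm{opt}(G)$. The *integrality gap* $g(\lambda)$ is the supremum of $\mathrm{sdp}(G)/\mathrm{opt}(G)$ over all graphs with at least one edge.

Every feasible $y$ and every $w\ge0$ satisfy
$$\sum_{uv\in E}y_{uv}w_uw_v\le\frac\lambda2\sum_vw_v^2.\tag{1}$$
Since $y_{uv}\le y_{uv}w_uw_v+(1-w_uw_v)_+$, it follows that
$$\mathrm{sdp}(G)\le\frac\lambda2\sum_vw_v^2+\sum_{uv\in E}(1-w_uw_v)_+.\tag{2}$$
In particular, $\mathrm{sdp}(G)\le\lambda n/2$.

## 3 Integrality Gaps and Extremal Graphs

In statements about running time, $\lambda$ is a rational number given in the input.

**Theorem 1.** *(Worst-case gap) We have $\sup_{\lambda\ge\sqrt2}g(\lambda)=\varphi$. Moreover, given $G$ and $\lambda\ge\sqrt2$, a feasible subgraph with at least $\mathrm{sdp}(G)/\varphi$ edges can be found in deterministic polynomial time.*

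**Theorem 2.** *(Limiting gap) We have*
$$\lim_{\lambda\to\infty}g(\lambda)=g_\infty:=1+\max_{0\le t\le1}\frac{t(1-t-t^2)}{2-t^2}=1.0983\ldots$$

The maximum is attained at the root $t=0.3503\ldots$ of $t^4-5t^2-4t+2$. We will use the identity
$$1+\frac{t\theta}{2-t^2}=\frac{1+\theta}{1+\theta/(1+t)},\qquad\text{where }\theta=1-t-t^2.\tag{3}$$
We first prove the two lower bounds.

### 3.1 The Case of $K_4$

Let $\sqrt2\le\lambda<\varphi$. The uniform weights $\lambda/3$ on $K_4$ are feasible and have value $2\lambda$. Any three edges of $K_4$ form a triangle, a star or a path, of spectral radius $2$, $\sqrt3$ or $\varphi$ respectively. Hence $\mathrm{opt}(K_4)=2$ and $g(\lambda)\ge\lambda$. Letting $\lambda$ tend to $\varphi$ gives the lower bound of Theorem 1.

### 3.2 Subdivided Complete Bipartite Graphs

Let $t$ be the maximizer in Theorem 2 and let $\theta=1-t-t^2\in(0,1)$. Take sets $P,Q$ with $|P|=\lfloor\Lambda/\theta\rfloor$ and $|Q|=\lfloor(1-\theta)\Lambda\rfloor$. Let $G$ be the complete bipartite graph between $P$ and $Q$ with every edge subdivided once. It has $N=|P||Q|$ middle nodes.

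Give weight $1$ to the edges at $P$ and weight $\theta$ to the edges at $Q$. The degree constraints hold. Let $x$ equal $(1-\theta)\lambda$ on $P$, $\lambda$ on $Q$ and $1$ on the middle nodes. Then $x>0$ and $A(y)x\le\lambda x$, so the spectral constraint holds too. Thus $\mathrm{sdp}(G)\ge(1+\theta)N$.

Now let $H$ be feasible. Put $w=t$ on $P$ and $w=1$ on $Q$. For a middle node $v$, let $s_v\in\{0,t,1,1+t\}$ be the sum of $w$ over its neighbors in $H$, and put $w_v=s_v/\lambda$. Applying (1) to $H$ and using $1-\theta=t(1+t)$, we get, as $\lambda\to\infty$,
$$\sum_vs_v^2\le\Lambda\big(t^2|P|+|Q|\big)=\Big(\frac t{1+t}+\theta+o(1)\Big)N.$$
For each of the four values of $s_v$, the degree of $v$ in $H$ is at most $1+(s_v^2-t^2)/(1+2t)$. We sum over $v$ and use $t/(1+t)-t^2=t\theta/(1+t)$ to obtain
$$e(H)\le\Big(1+\frac\theta{1+t}+o(1)\Big)N.$$
By (3), $\liminf g(\lambda)\ge g_\infty$. These graphs have $O(\lambda^4)$ nodes, so for large $\lambda$ they lie in the range $\lambda\ge\log n$ where [3] uses the relaxation.

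## 4 Rounding with an Additive Loss

The result of this section does not use the degree constraints.

**Theorem 3.** *(Half an edge per node) Let $\lambda\ge1$ and $0<\varepsilon\le1$. A feasible subgraph with at least $\mathrm{sdp}(G)-(\frac12+2\varepsilon)n$ edges can be found deterministically, in time polynomial in the input size and $1/\varepsilon$. In particular, $\mathrm{opt}(G)\ge\mathrm{sdp}(G)-n/2$.*

### 4.1 One Unit of Slack

We first describe weights that can be rounded with no loss at all.

**Lemma 1.** *Let $w\in\mathbb R_{>0}^V$ and $y\in(0,1]^E$. Let $c_{uv}\ge w_uw_v$ be edge costs with $c_e=1$ whenever $y_e<1$. If $\sum_{e\ni v}y_ec_e\le\lambda w_v^2-1$ for all $v$, then a feasible subgraph with at least $|y|$ edges can be found in polynomial time.*

*Proof.* Put $b_v=\lfloor d_y(v)\rfloor+1$ and $\sigma_v=b_v-d_y(v)\in(0,1]$. We start from $z=y$ and never change an integral coordinate. Since only edges of cost $1$ change, we always have
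$$\sum_{e\ni v}z_ec_e\le\lambda w_v^2-(1-\sigma_v)+(d_z(v)-b_v).\tag{4}$$

*Step 1.* While the incidence vectors of the fractional edges are linearly dependent, move along a dependency until some edge becomes integral. This preserves all degrees, and hence $|z|$. Afterwards, each component of the graph of fractional edges has at most one cycle, and that cycle is odd.

*Step 2.* For each such cycle $C$, consider its nodes $v$ in turn. Increase and decrease the edges of $C$ alternately at the same rate, increasing both edges at $v$. This raises $d_z(v)$ and changes no other degree. Go to the next node when $d_z(v)=b_v$, and abandon $C$ as soon as one of its edges becomes integral. If $C$ survives, it has increased $|z|$ by $\sigma(C)/2$, where $\sigma(C)=\sum_{v\in C}\sigma_v$.

*Step 3.* On the remaining fractional edges, replace $z$ by an optimal vertex of the linear program $\max\{|z|:d_z\le b,\ 0\le z\le1\}$. At a vertex, the number of fractional edges is at most the number of tight nodes that they meet. Each such node meets at least two of them, since $b$ is integral. So the fractional edges form disjoint cycles of tight nodes. These cycles survived Step 2. They are odd and consecutive values on them sum to $1$, so all their values are $1/2$.

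*Step 4.* On each remaining cycle $C$, choose a node $v$ and set the edges alternately to $0$ and $1$, with equal values at $v$. Only the degree of $v$ changes. If $\sigma(C)\ge1$, give the two edges at $v$ the value $0$. This loses $1/2$, which Step 2 has paid for. If $\sigma(C)<1$, give them the value $1$ and call $v$ *raised*.

The resulting subgraph has at least $|y|$ edges. Let each of its edges $e$ put load $c_e$ on both ends. By (4), a node $u$ that is not raised has spare capacity at least $1-\sigma_u$, and a raised node $v$ is overloaded by at most $\sigma_v$.

Let $u,u'$ be the neighbors of a raised node $v$ on its cycle $C$. Change the loads of $uv$ to $2-\sigma_u$ at $u$ and $1/(2-\sigma_u)$ at $v$, and do likewise for $u'v$. Since $\sigma(C)<1$, the load of $v$ drops by at least
$$\frac{1-\sigma_u}2+\frac{1-\sigma_{u'}}2\ge\frac{1+\sigma_v}2\ge\sigma_v.$$
The cycles are disjoint, so no node is now overloaded, and Property 1 applies. □

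### 4.2 Proof of Theorem 3

We may assume $\lambda<n$, as otherwise $G$ is feasible. Put $\eta=\varepsilon/n$ and $Y(s)=\min\{1,(1-s)_+/\eta\}$. For $w>0$, consider a smoothed version of (2) with a barrier term:
$$\Psi(w)=\frac\lambda2\sum_vw_v^2+\sum_{uv\in E}\int_{w_uw_v}^\infty Y(s)\,ds-(1+2\varepsilon)\sum_v\ln w_v.$$
With $y_{uv}=Y(w_uw_v)$ and $r_v=\lambda w_v^2-\sum_uy_{uv}w_uw_v$, we have $w_v\,\partial_v\Psi=r_v-1-2\varepsilon$.

Start from the all-ones vector. While some $r_v$ lies outside $[1+\varepsilon,1+3\varepsilon]$, move $w_v$ by a fixed small step against the sign of $\partial_v\Psi$. Since $\lambda w_v^2-n\le r_v\le\lambda w_v^2$, a coordinate decreases only if $\lambda w_v^2>1$ and increases only if $\lambda w_v^2<n+2$. So all coordinates stay in $[1/(2\sqrt n),\,2\sqrt{n+2}]$.

On this box, $|\Psi|$ and the Lipschitz constant of $\nabla\Psi$ are bounded by polynomials in $n/\varepsilon$. With a suitable inverse polynomial step, every move therefore decreases $\Psi$ by an inverse polynomial amount. The process ends in polynomial time with $1+\varepsilon\le r_v\le1+3\varepsilon$ for all $v$.

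Since $(1-s)_+\le Y(s)(1-s)+\eta$, inequality (2) gives
$$\mathrm{sdp}(G)\le|y|+\frac12\sum_vr_v+\eta|E|\le|y|+\Big(\frac12+2\varepsilon\Big)n.$$
Discard the edges of weight $0$. Put $c_{uv}=w_uw_v$ if $y_{uv}=1$, and $c_{uv}=1$ otherwise. Then $0\le c_{uv}-w_uw_v\le\eta$, and so
$$\sum_{e\ni v}y_ec_e\le\lambda w_v^2-r_v+n\eta\le\lambda w_v^2-1.$$
Lemma 1 completes the proof. □

## 5 The Golden Ratio in General Graphs

Theorem 3 is useful when the optimum is not much smaller than $n$. We now show that either this is the case, or a part of the graph can be solved separately and removed.

### 5.1 Bushes

Fix an integer $k$ with $2\le k\le\Lambda\le\varphi k$. A subtree of $G$ is *small* if it is an induced subgraph with at most $k-1$ nodes, and *large* otherwise. A tree containing a large tree is large. The *branches* of a tree $T$ at a node $h$ are the components of $T-h$. A *bush* is a large tree with a designated *center* at which it has at most $k$ branches, all of them small.

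**Lemma 2.** *One of the following can be found in polynomial time:*

*(i) a spanning forest of $G$ whose components are bushes;*

*(ii) a component of $G$ that is a small tree;*

*(iii) a nonempty family of disjoint bushes with exactly $k$ branches each, such that every branch is a component of $G-S$, where $S$ is the set of their centers.*

*Proof.* We maintain a spanning forest of maximum degree at most $k$, initially without edges. Each round either stops or reduces the number of small components.

First, delete edges as long as a deletion splits a component into two large trees. Every edge of a large component then has a small side, and we orient it away from such a side. At a sink of this orientation all branches are small. So every large component is a bush, and we fix its center. Call a center *full* if it has degree $k$. A node that is not a center lies in a small branch or a small component, so its degree is at most $k-1$.

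If there is no small component, we have (i). Otherwise, mark one small component $B_0$. Whenever an edge of $G$ joins a marked tree to an unmarked full center, record this edge and mark the center and its $k$ branches.

Suppose that an edge $f$ of $G$ joins a marked tree $B$ to a node outside $B$ that is not a full center. The recorded edges give a sequence $B_0,h_1,B_1,\dots,h_s,B_s=B$, where the $h_i$ are distinct full centers and $B_i$ is a branch at $h_i$. For each $i\ge1$, detach $B_i$ from $h_i$ and attach $B_{i-1}$ to $h_i$ by the recorded edge. Each $h_i$ is still the center of a bush with $k$ branches, and $B$ replaces $B_0$ as a small component. Both ends of $f$ have degree at most $k-1$. Adding $f$ reduces the number of small components.

If there is no such edge $f$, then every edge leaving a marked tree ends at a marked center. This gives (ii) if no center is marked, and (iii) otherwise. □

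A bush need not be feasible. Let its branches have $m_1\le\dots\le m_q\le k-2$ edges, and let $r\le q$ be largest with
$$\sum_{i\le r}\frac1{\Lambda-m_i}\le1.$$
Each term is at most $1/2$, so $r\ge\min(q,2)$. To *prune* the bush is to detach its last $q-r$ branches from the center. This leaves a forest with $p=q-r+1$ components.

**Lemma 3.** *A pruned bush is feasible. Moreover:*

*(a) If the bush has $N$ nodes and $p\ge2$, then*
$$N>1+q+(\Lambda-m_q)(\Lambda-q)+(p-2)\Lambda\ \ge\ k+(\Lambda-k+1)^2+(p-2)\Lambda.\tag{5}$$

*(b) If $q=k$ and $m=\sum_im_i$, then the pruned bush has at least $(\Lambda+m)/\varphi$ edges.*

*Proof.* The detached branches are feasible by Property 2. Consider the component of the center $h$, and let $v_1,\dots,v_r$ be the neighbors of $h$. Property 3 gives
$$x^T(\lambda I-A)x\ge\lambda x_h^2+\sum_{i\le r}\Big(\frac{\Lambda-m_i}\lambda x_{v_i}^2-2x_hx_{v_i}\Big)\ge\lambda x_h^2\Big(1-\sum_{i\le r}\frac1{\Lambda-m_i}\Big)\ge0.$$

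If $r<q$, the maximality of $r$ gives $\sum_{i\le r+1}m_i/(\Lambda-m_i)>\Lambda-r-1$. Hence
$$\sum_{i\le r+1}m_i>(\Lambda-m_{r+1})(\Lambda-r-1).\tag{6}$$

(a) We have $N=1+q+\sum_im_i$ and $r+1=q-(p-2)$. Each of the last $p-2$ branches has at least $m_{r+1}$ edges. So (6) gives
$$N>1+q+(\Lambda-m_{r+1})(\Lambda-q)+(p-2)\Lambda.$$
The right-hand side is nonincreasing in $m_{r+1}\le m_q\le k-2$ and in $q\le k$, which proves (5).

(b) The pruned bush has $r+m$ edges. If $r=k$, use $\Lambda\le\varphi k$. Otherwise $r\ge2$, and (6) gives $\Lambda<r+1+m/2\le\varphi r+(\varphi-1)m$. □

### 5.2 Proof of Theorem 1

Choose $k$ from Table 1. In every row, $2\le k\le\Lambda\le\varphi k$.

**Table 1.** Parameters of the algorithm and of its analysis.

| $\Lambda$ | $k$ | Case | $\kappa$ | $4\varphi^2(1-1/\kappa)^2$ |
|---|---|---|---|---|
| $[2,\varphi^2]$ | 2 | A | 2 | $\varphi^2$ |
| $(\varphi^2,3)$ | 2 | B | | |
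| $[3,3.5)$ | 3 | A | 5/2 | 3.76… |
| $[3.5,4.5)$ | 3 | A | 3 | 4.65… |
| $[4.5,5)$ | 4 | A | 7/2 | 5.34… |
| $[5,5.8)$ | 4 | A | 4 | 5.89… |
| $[5.8,6)$ | 5 | A | 9/2 | 6.33… |
| $[6,6.7]$ | 5 | A | 5 | 6.702… |
| $(6.7,6.8)$ | 5 | B | | |
| $[6.8,\infty)$ | $\max(6,\lfloor\Lambda\rfloor-1)$ | C | | |

**Algorithm 1.** Bushes & Barrier

1. If $G$ has no node, return the empty graph. Otherwise apply Lemma 2.
2. In outcome (ii), keep the small component. In outcome (iii), keep the pruned bushes. In both outcomes, delete their nodes and recurse.
3. In outcome (i), consider each bush. If it is not induced and has at most $\Lambda-1$ nodes, add one edge of $G$ inside it. Otherwise prune it. Call the resulting graph $H$.
4. In Case A, return $H$. In Case B, join thin bushes in pairs as described below and return the result. In Case C, return the larger of $H$ and the output of Theorem 3 for $\varepsilon=1/1000$.

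We prove the guarantee by induction on $n$. In outcomes (ii) and (iii), let $U$ be the set of deleted nodes and let $y$ be optimal for (SDP). The restriction of $y$ to $G-U$ is feasible. It therefore suffices that the edges meeting $U$ have total weight at most $\varphi$ times the number of edges kept on $U$. This is clear in (ii). In (iii), every such edge meets a center or belongs to a branch, so the claim follows from the degree constraints and Lemma 3(b).

Now consider outcome (i). The graph $H$ is feasible by Property 2 and Lemma 3. A bush on $N$ nodes that receives an extra edge contributes $N$ edges. This covers all bushes with $N\le k-1$, since they are large and hence not induced. Every other bush has $N\ge k$ and contributes $N-p$ edges.

*Case A.* In these rows, $\kappa\le k$ and $2\kappa\le k+1+\lfloor(\Lambda-k+1)^2\rfloor$. By (5) and the integrality of $N$, every pruned bush has $N\ge\kappa p$. Thus $e(H)\ge(1-1/\kappa)n$. The last column of the table shows that $\lambda/2\le\varphi(1-1/\kappa)$. Hence $\mathrm{sdp}(G)\le\lambda n/2\le\varphi\,e(H)$.

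*Case B.* Call a bush *thin* if it is induced and has exactly $k$ nodes. By (5), pruning leaves it intact. In both rows $\Lambda-k+1\ge\lambda$. By Property 3 and the inequality $x_u^2+x_v^2\ge2x_ux_v$, two thin bushes joined by an edge $uv$ form a feasible tree. We join a maximal collection of disjoint pairs in this way. No edge of $G$ then runs between two of the $s$ thin bushes that remain.

All other parts of the output have at least $k/(k+1)$ edges per node. This is clear for joined pairs, for bushes with an extra edge, and for intact bushes with $N\ge k+1$. A bush on $k$ nodes that is not induced is impossible for $k=2$ and has an extra edge for $k=5$. Finally, $p\ge2$ is impossible for $k=2$, and for $k=5$ it implies $N>12+6(p-2)=6p$ by (5). So the output has at least
$$s(k-1)+\frac k{k+1}(n-sk)$$
edges.

Apply (2) with $w_v^2=a$ on the remaining thin bushes and $w_v^2=1/a$ elsewhere, where $0<a<1$. We get
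$$\mathrm{sdp}(G)\le s\Big(\frac{k\lambda a}2+(k-1)(1-a)\Big)+\frac\lambda{2a}(n-sk).$$
For $k=2$ we have $\lambda<1.733$, and we take $a=5/6$. The two coefficients are then at most $1.611<\varphi$ and $1.04<\frac23\varphi$. For $k=5$ we have $\lambda<2.608$, and we take $a=0.97$. The coefficients are then at most $6.445<4\varphi$ and $1.345<\frac56\varphi$. In both rows the ratio is at most $\varphi$.

*Case C.* We claim that every pruned bush has $N\ge16p/3$. For $p=1$ this follows from $N\ge k\ge6$. For $p\ge2$, inequality (5) and $\Lambda-k\ge0.8$ give $N>k+3.24+6.8(p-2)$, which settles $p\ge3$.

Suppose that $p=2$ and $N\le10$. Then $k=6$ and $m_q\le4$. If $q\le5$, the first inequality of (5) gives $N>6+2.8\cdot1.8>10$. If $q=6$, then $m_q\le N-7\le3$, and it gives $N>7+3.8\cdot0.8>10$. Both are contradictions, so the claim holds.

Thus $e(H)\ge13n/16$. If $H'$ is the output of Theorem 3, then
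$$\mathrm{sdp}(G)\le e(H')+0.502\,n\le\Big(1+\frac{16}{13}\cdot0.502\Big)\max\{e(H),e(H')\}.$$
The factor is less than $1.618<\varphi$.

There are at most $n$ recursive calls, each taking polynomial time. The same argument bounds the gap for irrational $\lambda$. Together with Sect. 3.1, this proves Theorem 1. □

## 6 The Gap for Large $\lambda$

In Sect. 3.2 the loss occurs at nodes of bounded degree that are adjacent to nodes of high degree. We show that all other losses vanish in the limit, and that this loss is never worse than in the example. Put $\gamma=1/g_\infty$ and $\delta=\sqrt{1-\gamma}$, so that $0.29<\delta<0.3$.

### 6.1 Splitting a Multiplier

We will split a Lagrange multiplier $x^2$ into a part $\alpha^2$ for the spectral constraint and a part $\beta$ for the degree constraint. For $x>0$, define
$$W=\frac{(1-x^2)_+}{2x},\qquad\alpha=\min\{x,\,W+\delta\},\qquad\beta=x^2-\alpha^2.$$
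Subscripts on $x$ carry over to $\alpha$ and $\beta$.

**Lemma 4.** *(a) If $\lambda\ge6$ and $x_1,x_2>0$, then*
$$2\lambda\alpha_1\alpha_2+\beta_1+\beta_2+(1-2\lambda x_1x_2)_+\ge\gamma.$$

*(b) Let $x_i>0$ and $y_i\in[0,1]$ be finitely many numbers, and let $K$ be a positive integer with $\sum_iy_i\le K$. Then*
$$\Big(\sum_iy_i\alpha_i\Big)^2+\sum_iy_i\beta_i+\max_{|S|\le2K}\big(|S|-x(S)^2\big)\ge\gamma\sum_iy_i.$$

*Proof.* We have $\alpha=x$ exactly when $x\le x_0=(\delta+\sqrt{\delta^2+3})/3$, and $0.68<x_0<0.69$. Call such an $x$ *low*, and any other $x$ *high*. If $x\ge1$, then $\beta=x^2-\delta^2\ge\gamma$. We first prove
$$\beta+2(W+\delta)\alpha\ge\gamma\qquad\text{for all }x>0.\tag{7}$$

For low $x$ this reads $(x-\delta)^2\le2\delta^2$, which holds because $x_0<(1+\sqrt2)\delta$. For $x\ge1$ it is clear. For $x_0<x<1$ it reads $x^2+\alpha^2\ge\gamma$. In this case put $\theta=\delta/\alpha\in(0,1)$, and define $t\in(0,1)$ by $t(1+t)=1-\theta=W/\alpha$. Then
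$$(1+t)(x^2+W\alpha)=x^2+tx^2+W^2/t\ge x^2+2xW=1.$$
By (3) and the definition of $g_\infty$,
$$1+\theta(x^2+W\alpha)\ge1+\frac\theta{1+t}\ge\gamma(1+\theta).$$
We substitute $1-\gamma=\theta\alpha\delta$ and divide by $\theta$ to get $x^2+\alpha^2\ge\gamma$. This proves (7). For high $x$, it says that $\beta+2\alpha^2\ge\gamma$.

(a) If both numbers are low, the left-hand side is at least $1$. If both are high, it is at least $2\lambda\delta^2\ge1$. If $x_1$ is high and $x_2$ is low, it is at least $\beta_1+\alpha_1/x_1$. This suffices when $x_1\ge1$. When $x_1<1$, we have $2x_1\alpha_1=1-x_1(x_1-2\delta)\le1$, so $\beta_1+\alpha_1/x_1\ge\beta_1+2\alpha_1^2\ge\gamma$.

(b) Let $\Pi$ be the maximum of $|S|-x(S)^2$ over all sets $S$, with no size restriction. Suppose first that a maximizer $S$ has $s>2K$ elements. Removing its largest element does not help, so $x(S)^2(2s-1)/s^2\le1$. The sum of its $2K$ smallest elements then has square at most $4K^2/(2s-1)\le K$. The restricted maximum is thus at least $K$, and we are done.

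Otherwise the restricted maximum equals $\Pi$. It suffices to prove, for every $y$ in the unit cube, that
$$\Big(\sum_iy_i\alpha_i\Big)^2+\sum_iy_i(\beta_i-\gamma)+\Pi\ge0.\tag{8}$$
Take a minimizer $y$ and put $B=\sum_iy_i\alpha_i$. For fixed $B$ the expression is linear, so we may assume that at most one coordinate is fractional. Discard the indices with $y_i=0$, which cannot increase $\Pi$. If no index remains, (8) is clear.

Suppose that one index remains, and omit its subscript. If $x\ge1$, use $\beta\ge\gamma$. If $x<1$, then $\alpha^2\le1-x^2+\delta^2$. For low $x$ this follows from $2x_0^2<1$, and for high $x$ from $W(W+2\delta)\le2xW$. Since $\Pi\ge1-x^2$, the left-hand side of (8) is at least
$$(1-y)(1-x^2-y\alpha^2)+\delta^2y\ge-(1-y)y\delta^2+\delta^2y\ge0.$$

Suppose that at least two indices remain. Minimality gives $\beta_i+2B\alpha_i\le\gamma$ for each of them. If $y_i=1$, then $B>\alpha_i$, so $\beta_i+2\alpha_i^2<\gamma$ and $x_i$ is low. Single out the fractional index, or any index if none is fractional, and omit its subscript. The other indices form a nonempty set $T$, and we put $X=x(T)$. Trying $T$ with and without the chosen index gives
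$$\Pi\ge|T|-X^2+2x(W-X)_+\ge|T|-X^2+2y\alpha(W-X).$$
Since $B=X+y\alpha$, the left-hand side of (8) is at least
$$\delta^2|T|+y^2\alpha^2+y(2W\alpha+\beta-\gamma)\ge y\big(2(W+\delta)\alpha+\beta-\gamma\big).$$
This is nonnegative by (7). □

### 6.2 Choosing Whole Neighborhoods

**Lemma 5.** *Let $\lambda\ge6$, and let $V$ be partitioned into an independent set $L$ and a set $R$. Let $y$ be feasible for (SDP), with $d_y\le K$ on $L$ for a positive integer $K$. Then $\mathrm{opt}(G)\ge\gamma|y|-2K|R|$.*

*Proof.* A *mixed solution* $z$ consists of a value $z_e\in[0,1]$ for each edge inside $R$ and, for each $v\in L$, a probability distribution $(z_{v,S})$ on the sets $S$ of at most $2K$ neighbors of $v$. Mixed solutions form a product of simplices. Let $A_e$ be the adjacency matrix on $R$ of the single edge $e$, and put
$$\mathrm{val}(z)=\sum_ez_e+\sum_{v,S}z_{v,S}|S|,\qquad M(z)=\lambda\sum_ez_eA_e+\sum_{v,S}z_{v,S}\mathbf 1_S\mathbf 1_S^T.$$
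An integral $z$ describes a subgraph with $\mathrm{val}(z)$ edges. By taking a Schur complement, we see that this subgraph is feasible exactly when $M(z)\preceq\Lambda I$.

For $\pi\in\mathbb R^R_{>0}$, put $x_h=\sqrt{\pi_h}$ and
$$\Phi(z,\pi)=\mathrm{val}(z)+\Lambda\sum_hx_h^2-x^TM(z)x.$$
Then
$$\max_z\Phi(z,\pi)=\Lambda\sum_hx_h^2+\sum_{hh'\in E(G[R])}(1-2\lambda x_hx_{h'})_++\sum_{v\in L}\max_S\big(|S|-x(S)^2\big),$$
where the last maximum is over the sets allowed at $v$.

Put $B_v=\sum_hy_{vh}\alpha_h$ for $v\in L$. Apply (1) with $w_h=\alpha_h$ on $R$ and $w_v=B_v/\lambda$ on $L$, and multiply by $2\lambda$. Adding the degree constraints on $R$ with multipliers $\beta_h$ gives
$$\Lambda\sum_hx_h^2\ge\sum_{hh'\in E(G[R])}y_{hh'}\big(2\lambda\alpha_h\alpha_{h'}+\beta_h+\beta_{h'}\big)+\sum_{v\in L}\Big(B_v^2+\sum_hy_{vh}\beta_h\Big).$$
We apply Lemma 4(a) to each edge inside $R$ and Lemma 4(b) to each node of $L$. This yields $\max_z\Phi(z,\pi)\ge\gamma|y|$ for every $\pi$.

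The function $\Phi$ is affine in $z$. It is convex in $\pi$, because $M(z)$ has nonnegative entries and $\sqrt{\pi_h\pi_{h'}}$ is concave. For a continuous concave-convex function on a product of convex sets, one of them compact, supremum and infimum can be exchanged [15]. Hence a single $z$ satisfies $\Phi(z,\pi)\ge\gamma|y|$ for all $\pi$.

Scaling $\pi$ to $0$ gives $\mathrm{val}(z)\ge\gamma|y|$. Scaling it to infinity gives $x^TM(z)x\le\Lambda x^Tx$ for all $x>0$. The Perron vectors of the irreducible blocks of $M(z)$ therefore form a vector $\xi>0$ with $M(z)\xi\le\Lambda\xi$.

Now maximize $\mathrm{val}(z')$ over the mixed solutions with $M(z')\xi\le\Lambda\xi$. This adds $|R|$ linear constraints to the product of simplices, so an optimal vertex is fractional in at most $|R|$ factors. In these factors, choose the value $0$ or the empty set instead. This loses at most $2K|R|$ and increases no entry of $M(z')$. The resulting integral solution still satisfies $M(z')\xi\le\Lambda\xi$, so it is feasible. □

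### 6.3 Proof of Theorem 2

Fix an integer $J\ge3$, let $\lambda\ge J^J+7$, and let $y$ be optimal for (SDP). The weighted degrees sum to $2|y|$. So for some $K\in\{1,J,\dots,J^{J-1}\}$, the nodes with degree in $(K,JK]$ have total degree at most $2|y|/J$.

Let $L$ be the set of nodes of degree at most $K$, and $R$ the set of nodes of degree greater than $JK$. Then $2K|R|\le4|y|/J$. Let $y'$ be the restriction of $y$ to the edges inside $L$, and $y''$ its restriction to the other edges inside $L\cup R$. We have $|y'|+|y''|\ge(1-2/J)|y|$.

Apply Lemma 1 to the support of $y'$, with all $w_v$ and $c_e$ equal to $1$ and with $K+1$ in place of $\lambda$. It gives a subgraph $H'$ of $G[L]$ with $e(H')\ge|y'|$ and $\lambda_1(H')\le K+1$.

Put $\mu=\lambda-K-1\ge6$. The weights $(\mu/\lambda)^2y''$ are feasible for (SDP) with parameter $\mu$. Lemma 5 gives a subgraph $H''$, edge-disjoint from $H'$, with $\lambda_1(H'')\le\mu$ and $e(H'')\ge\gamma(\mu/\lambda)^2|y''|-4|y|/J$.

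The union of $H'$ and $H''$ has spectral radius at most $K+1+\mu=\lambda$. Hence, for every graph $G$,
$$\mathrm{opt}(G)\ge\Big[\gamma\Big(1-\frac{J^J+1}\lambda\Big)^2\Big(1-\frac2J\Big)-\frac4J\Big]\mathrm{sdp}(G).$$
Letting $\lambda\to\infty$ and then $J\to\infty$ gives $\limsup g(\lambda)\le g_\infty$. Section 3.2 gives the matching lower bound. □

## 7 Conclusion and Perspectives

Measured against the relaxation of Bazgan, Beaujean and Gourdin, the best ratio that holds for all $\lambda\ge\sqrt2$ is the golden ratio, and a deterministic polynomial time algorithm achieves it. For large $\lambda$, the relaxation still overestimates the optimum by about $9.8\%$ in the worst case.

Our lower bounds concern this relaxation. They are not hardness results, and they do not apply to stronger formulations such as the sum-of-squares relaxations suggested in [3]. The upper bound of Theorem 2 is an existence statement, for which we claim no running time.

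It remains open to determine $g(\lambda)$ for each individual $\lambda$. It would also be interesting to find the gap when edges carry different profits, since our proofs rely on all edges having the same value.
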